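# A sharp global convergence theorem for adaptive Perry conjugate gradient algorithms with Powell restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a class of conjugate gradient algorithms containing the directions of Andrei's ACGSSV algorithm and the untruncated Dai–Liao, Dai–Kou and Hager–Zhang directions. The algorithms restart when descent is lost or when Powell's criterion with threshold $\nu\in(0,1/5]$ holds. Each formula for the Perry parameter is assigned an index $\theta\in[0,\infty]$. Suppose that the level set is bounded, the curvature of the objective lies in $[-\ell,L]$, and the steps satisfy the strong Wolfe conditions with parameter $\sigma$. We prove that
$$\liminf_{k\to\infty}\|g_k\|\le\left(\frac{L\ell}{1-\nu}\min\Big\{\frac{\theta\sigma}{1+\sigma},\frac12\Big\}\right)^{1/2}\limsup_{k\to\infty}\|x_{k+1}-x_k\|,$$
and that the constant is best possible in every dimension $n\ge3$. Under the standard or the strong Wolfe conditions, $\liminf\|g_k\|=0$ holds for all continuously differentiable functions with bounded level sets if and only if $\theta=0$ or $n\le2$. In particular, the Oren–Spedicato formula converges on all such functions when the lower bound that ACGSSV imposes on it is removed. In contrast, each of the three variants of ACGSSV can fail on a $C^\infty$ function of three variables, for every choice of the Wolfe parameters.

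**Key words:** Unconstrained optimization; conjugate gradient algorithms; Wolfe conditions; Powell restart; self-scaling memoryless BFGS update; weakly convex functions

**MSC:** 65K05; 90C06; 90C26

## 1. Introduction

Consider the problem
$$\min\{f(x):x\in\mathbb R^n\},\tag{1.1}$$
where $f$ is continuously differentiable. A conjugate gradient method generates points $x_{k+1}=x_k+s_k$, where $s_k$ is a positive multiple of a descent direction $d_k$. We write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. The steps are required to satisfy the Wolfe conditions [1] in the form
$$f(x_k+s_k)\le f(x_k)+\rho g_k^Ts_k,\tag{1.2}$$
$$\sigma g_k^Ts_k\le\nabla f(x_k+s_k)^Ts_k\le-\bar\sigma g_k^Ts_k,\tag{1.3}$$
with $0<\rho\le\sigma<1$ and $\bar\sigma\in[0,\infty]$. The standard conditions correspond to $\bar\sigma=\infty$ and the strong ones to $\bar\sigma=\sigma$. The choice $\bar\sigma=0$ forbids a positive slope at the new point.

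The directions studied here are $d_0=-g_0$ and
$$d_{k+1}=-g_{k+1}+\frac{y_k^Tg_{k+1}-\eta_ks_k^Tg_{k+1}}{y_k^Ts_k}\,s_k+\lambda\frac{s_k^Tg_{k+1}}{y_k^Ts_k}\,y_k,\tag{1.4}$$
where $\lambda\in[-1,1]$ is fixed. Perry's method [2] has $\lambda=0$ and $\eta_k=1$. Andrei [3] took the symmetric form $\lambda=1$ and derived $\eta_k$ from the self-scaling memoryless BFGS update. His algorithm ACGSSV also uses an acceleration step, and it resets $d_{k+1}=-g_{k+1}$ whenever Powell's criterion [4]
$$|g_{k+1}^Tg_k|>\nu\|g_{k+1}\|^2\tag{1.5}$$
holds with $\nu=0.2$. The main conclusion of [3] is that $\liminf\|g_k\|=0$ for uniformly convex functions with Lipschitz gradient, under the strong Wolfe conditions. Convergence for general functions is also announced there, but the results given for that case concern only sufficient descent.

For nonconvex functions some precaution is necessary. With exact line searches, (1.4) is the Hestenes–Stiefel direction, which can fail without restarts, as Powell showed [5]. Related examples for quasi-Newton methods are due to Dai [6], Mascarenhas [7] and, for arbitrary Wolfe parameters, Diao [8]. None of these involves (1.5). Dai and Yuan [9] gave an example for the Beale–Powell algorithm, which has a different recurrence and restart direction.

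The usual remedy is to truncate the conjugate gradient parameter from below. This was done by Gilbert and Nocedal [10], Dai and Liao [11], Hager and Zhang [12], and Dai and Kou [13], all for Lipschitz gradients. Another remedy is to restart by a test on the angle between $d_k$ and $-g_k$ [14], and tests of this type can give $O(\varepsilon^{-2})$ complexity [15]. ACGSSV uses neither remedy, so these results do not decide whether it converges.

In this paper we decide the question and measure the possible failure exactly. We attach an index $\theta$ to the formula for $\eta_k$, and put
$$\bar\delta=\frac{\bar\sigma}{1+\bar\sigma},\qquad\zeta=\min\Big\{\theta\bar\delta,\frac12\Big\},\tag{1.6}$$
with $\bar\delta=1$ if $\bar\sigma=\infty$, and $\infty\cdot0=0$. As in work on the gradient method [16], we separate the upper curvature bound $L$ from the lower bound $-\ell$. For a bounded level set and $\nu\le1/2$, we prove that the algorithm of Section 3 satisfies
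$$\liminf_{k\to\infty}\|g_k\|\le\sqrt{\frac{\zeta L\ell}{1-\nu}}\;\limsup_{k\to\infty}\|s_k\|.\tag{1.7}$$
Convex functions ($\ell=0$), steps that do not overshoot ($\bar\sigma=0$) and formulas of index zero each make the right side vanish. We also prove that the constant cannot be reduced when $n\ge3$, $\nu\le1/5$ and $\bar\sigma\le\sigma$. To our knowledge, neither the bound nor the failure of these directions under Powell restarts was known.

Section 2 defines the index and Section 3 states the algorithm. Section 4 proves (1.7) and its consequences. Section 5 constructs the matching examples and compares the formulas for $\eta_k$.

## 2. Scaled memoryless BFGS parameters and their index

In [3], $\eta_k$ minimizes the Frobenius distance between the matrix defining (1.4), with $\lambda=1$, and the self-scaling memoryless BFGS matrix. The unit scaling, the Oren–Luenberger scaling [17] and the Oren–Spedicato scaling [18] give, with subscripts omitted,
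$$\eta^1=1+\frac{\|y\|^2}{y^Ts},\qquad
\eta^{OL}=\frac{\|s\|^2\|y\|^2}{(y^Ts)^2}+\frac{y^Ts}{\|s\|^2},\qquad
\eta^{OS}=2-\frac{(y^Ts)^2}{\|s\|^2\|y\|^2}+\frac{y^Ts}{\|s\|^2}.\tag{2.1}$$
The first yields Shanno's memoryless BFGS direction [19]. To secure descent, ACGSSV replaces each value $\eta$ in (2.1) by
$$\max\{\eta,\;2\|y\|^2/y^Ts\}.\tag{2.2}$$
Our main results depend on such a formula only through its behavior when $s$ and $y$ are nearly orthogonal.

**Definition 2.1.** A *rule of index* $\theta\in[0,\infty]$ is a continuous real function $\eta(s,y)$ on $\{y^Ts>0\}$ such that
$$\eta(s,y)\,y^Ts/\|y\|^2\to\theta\quad\text{as }y^Ts\to0,$$
uniformly when $\|s\|$ and $\|y\|$ stay in a compact subset of $(0,\infty)$.

The indices in Table 1 follow directly from the formulas.

**Table 1.** Indices of some rules.

| Rule | $\lambda$ | $\theta$ |
|---|---|---|
| $\eta^{OS}$ | 1 | 0 |
| $\eta^1$ | 1 | 1 |
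| $\eta^{OS}$ or $\eta^1$ with (2.2) | 1 | 2 |
| $\eta^{OL}$, with or without (2.2) | 1 | $\infty$ |
| Perry and Dai–Liao, $\eta$ constant | 0 | 0 |
| Untruncated Dai–Kou, $\eta=y^Ty/y^Ts$ | 0 | 1 |
| Untruncated Hager–Zhang, $\eta=2y^Ty/y^Ts$ | 0 | 2 |

## 3. Accelerated adaptive Perry conjugate gradient algorithms

**Search direction.** Fix a rule of index $\theta$ and set $\eta_k=\eta(s_k,y_k)$. Define
$$u_k=\frac{s_k}{\|s_k\|},\qquad\delta_k=\frac{s_k^Tg_{k+1}}{y_k^Ts_k},\qquad\theta_k=\frac{\eta_ky_k^Ts_k}{\|y_k\|^2},$$
$$e_k=y_k^Tg_{k+1}-\delta_k\theta_k\|y_k\|^2,\qquad v_k=-g_{k+1}+\lambda\delta_ky_k.$$
The direction (1.4) then satisfies
$$d_{k+1}=\frac{e_k}{y_k^Ts_k}s_k+v_k,\qquad-g_{k+1}^Td_{k+1}=\|g_{k+1}\|^2-\delta_k(e_k+\lambda y_k^Tg_{k+1}),\tag{3.1}$$
and (1.3) gives
$$y_k^Ts_k\ge(1-\sigma)|g_k^Ts_k|,\qquad-\frac{\sigma}{1-\sigma}\le\delta_k\le\bar\delta.\tag{3.2}$$

Let $d=bu+v\ne0$, with $b>0$ and $\|u\|=1$. Both $d/\|d\|$ and $u$ lie within $\|v\|/b$ of $d/b$. Hence, if (1.4) is used and $e_k>0$, then
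$$\|u_{k+1}-u_k\|\le\frac{2\|v_k\|\,y_k^Ts_k}{e_k\|s_k\|}.\tag{3.3}$$
Finally, if (1.5) does not hold, then
$$y_k^Tg_{k+1}\ge(1-\nu)\|g_{k+1}\|^2,\qquad\|y_k\|^2\ge\|g_k\|^2+(1-2\nu)\|g_{k+1}\|^2.\tag{3.4}$$

**Stepsize computation and acceleration scheme.** If $f$ is bounded below, an acceptable step exists for every $\bar\sigma$. For instance, one may take the first point of the ray at which the slope equals $\sigma g_k^Td_k$. The acceleration scheme of [20] multiplies a Wolfe step by a secant factor. The product need not satisfy (1.2) and (1.3), so we keep it only when it does.

**Algorithm A** (with $0<\nu\le1/2$ and $0\le c<1/2$, where $c>0$ if $\bar\sigma=\infty$)

*Step 1.* Choose $x_0$ and a first trial stepsize. Set $d_0=-g_0$ and $k=0$.

*Step 2.* If $g_k=0$, stop.

*Step 3.* Find $\alpha_k>0$ such that the step $\alpha_kd_k$ satisfies (1.2) and (1.3). Use the trial stepsize if it is acceptable.

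*Step 4.* Put $z_k=x_k+\alpha_kd_k$ and $\xi_k=-g_k^Td_k/\big((\nabla f(z_k)-g_k)^Td_k\big)$.

*Step 5.* Set $s_k=\xi_k\alpha_kd_k$ if this step satisfies (1.2) and (1.3), and $s_k=\alpha_kd_k$ otherwise. Put $x_{k+1}=x_k+s_k$.

*Step 6.* Compute $d_{k+1}$ by (1.4).

*Step 7.* If (1.5) holds, or if $g_{k+1}^Td_{k+1}\ge-c\|g_{k+1}\|^2$, restart with $d_{k+1}=-g_{k+1}$.

*Step 8.* Take $\alpha_k\|d_k\|/\|d_{k+1}\|$ as the next trial stepsize, increase $k$ by one and go to Step 2. ■

With $\lambda=1$ and (2.2), formula (3.1) gives $g_{k+1}^Td_{k+1}\le-\frac12\|g_{k+1}\|^2$, as shown in [3]. The second test in Step 7 is then never met, and Algorithm A with $\bar\sigma=\infty$ and $\nu=0.2$ is ACGSSV with the check in Step 5 added.

About the stepsize, Section 4 uses only that $s_k$ satisfies (1.2) and (1.3). Its results therefore hold without acceleration as well. In Section 5 the check in Step 5 always succeeds, so the examples apply to ACGSSV as published.

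## 4. Global convergence analysis

We use the following assumptions.

(i) *The function $f$ is continuously differentiable, and the level set $S=\{x:f(x)\le f(x_0)\}$ is bounded, with diameter $D$.*

(ii) *For some $L>0$ and $\ell\ge0$, the functions $f+\frac\ell2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex.*

For $f\in C^2$, (ii) means $-\ell I\preceq\nabla^2f\preceq LI$. Co-coercivity of the gradient of $f+\frac\ell2\|\cdot\|^2$ [21, Theorem 2.1.5] gives $\|y_k+\ell s_k\|^2\le(L+\ell)(y_k+\ell s_k)^Ts_k$, that is,
$$\|y_k\|^2\le(L-\ell)y_k^Ts_k+L\ell\|s_k\|^2.\tag{4.1}$$
In the asymptotic statements we suppose that the algorithm does not stop, and we write $\gamma=\liminf\|g_k\|$.

**Proposition 4.1.** *Suppose that (i) holds. Then $g_k^Tu_k\to0$. If $\gamma>0$, then there are only finitely many restarts and $y_k^Ts_k\to0$. These statements also hold if the test (1.5) is omitted.*

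**Proof.** By (1.2), the iterates stay in the compact set $S$ and $g_k^Ts_k\to0$. Suppose that $|g_k^Tu_k|$ is bounded away from zero on a subsequence. On it $s_k\to0$, so $y_k\to0$ by uniform continuity of $\nabla f$ on $S$. This contradicts $\|y_k\|\ge(1-\sigma)|g_k^Tu_k|$, which follows from (3.2).

Let $\gamma>0$. Since $|g_k^Tu_k|=\|g_k\|$ after a restart, the restarts are finite in number. If $\bar\sigma<\infty$, then $y_k^Ts_k\le(1+\bar\sigma)|g_k^Ts_k|\to0$.

If $\bar\sigma=\infty$, then $c>0$ and $|g_k^Tu_k|\ge c\|g_k\|^2/\|d_k\|$, so $\|d_k\|\to\infty$. On a subsequence with $y_k^Ts_k$ bounded away from zero, the pairs $(s_k,y_k)$ would lie in a compact subset of the domain of $\eta$. Then (1.4) would make $d_{k+1}$ bounded. Hence no such subsequence exists. ■

The next proposition shows that in a nonconvergent run $e_k$ cannot stay bounded below by a positive constant for long. It uses an idea of Gilbert and Nocedal [10]: long steps in slowly changing directions must leave a bounded set.

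**Proposition 4.2.** *Suppose that (i) holds and $\gamma>0$. Then*
$$\liminf\|y_k\|^2\ge2(1-\nu)\gamma^2,\qquad\liminf\|s_k\|>0,\qquad\theta_k\to\theta,\tag{4.2}$$
*and there is an integer $N$ such that*
$$\limsup_{k\to\infty}\ \min_{k\le j<k+N}e_j\le0.\tag{4.3}$$

**Proof.** By Proposition 4.1, (3.4) holds for large $k$, which gives the first inequality. Uniform continuity of $\nabla f$ then gives $\|s_k\|\ge s_*>0$ for large $k$. Since $y_k^Ts_k\to0$, Definition 2.1 yields $\theta_k\to\theta$.

If $\|u_j-u_k\|\le1$ for $k\le j<k+N$, then $u_k^Tu_j\ge1/2$ for these $j$, and therefore
$$\sum_{j=k}^{k+N-1}\|s_j\|\le2u_k^T(x_{k+N}-x_k)\le2D.\tag{4.4}$$
Take $N>2D/s_*$. If (4.3) fails, there are $e_*>0$ and arbitrarily large $k$ with $e_j\ge e_*$ for $k\le j<k+N$. The vectors $v_j$ are bounded and $y_j^Ts_j\to0$. By (3.3), the hypothesis of (4.4) holds for all sufficiently large such $k$. This contradicts the choice of $N$. ■

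**Theorem 4.1.** *Suppose that (i) holds, and consider Algorithm A with a rule of index $\theta$. Then, with $\zeta$ given by (1.6),*
$$(1-\nu)\gamma^2\le\zeta\limsup_{k\to\infty}\|y_k\|^2.\tag{4.5}$$
*If (ii) also holds, then*
$$\liminf_{k\to\infty}\|g_k\|\le\sqrt{\frac{\zeta L\ell}{1-\nu}}\;\limsup_{k\to\infty}\|s_k\|.\tag{4.6}$$

**Proof.** We may assume that $\gamma>0$. Put $\bar y=\limsup\|y_k\|$. By (4.2), $(1-\nu)\gamma^2\le\bar y^2/2$. For large $j$, (3.4) gives
$$e_j\ge(1-\nu)\|g_{j+1}\|^2-\delta_j\theta_j\|y_j\|^2.\tag{4.7}$$
By (3.2) and (4.2), $\limsup\delta_j\theta_j\le\theta\bar\delta$. This includes the case $\theta=\infty$, $\bar\delta=0$, in which $\delta_j\theta_j\le0$ eventually. Since $\liminf e_j\le0$ by (4.3), we obtain $(1-\nu)\gamma^2\le\theta\bar\delta\,\bar y^2$. This proves (4.5).

Under (ii), inequality (4.1) and $y_k^Ts_k\to0$ give $\bar y^2\le L\ell\limsup\|s_k\|^2$, and (4.6) follows. ■

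The following consequences need no Lipschitz condition.

**Theorem 4.2.** *Suppose that (i) holds. Then Algorithm A gives $\liminf\|g_k\|=0$ in each of these cases:*

*(a) $\theta=0$;*

*(b) $\bar\sigma=0$;*

*(c) $\theta<\infty$, and $\liminf_k\max_{k\le j<k+N}\delta_j\le0$ for every $N$;*

*(d) $n\le2$;*

*(e) $f$ is quasiconvex.*

**Proof.** Suppose that $\gamma>0$. In cases (a) and (b) we have $\zeta=0$, which contradicts (4.5). In case (c), inequality (4.7) contradicts (4.3).

For (d) and (e), take a subsequence on which $\|g_{k+1}\|\to\gamma$, $x_k\to x$ and $x_{k+1}\to x'$. Write $g=\nabla f(x)$ and $g'=\nabla f(x')$. By monotonicity of $f(x_k)$ and Propositions 4.1 and 4.2,
$$x\ne x',\qquad f(x)=f(x'),\qquad g^T(x'-x)=g'^T(x'-x)=0.$$
Also $|g^Tg'|\le\nu\gamma^2<\|g\|\|g'\|$, so $g$ and $g'$ are linearly independent. As both are orthogonal to $x'-x$, this is impossible for $n\le2$.

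For (e), choose $p$ with $g'^Tp<0<g^Tp$. For small $t>0$, the point $z=x'+tp$ satisfies $f(z)<f(x)$ and $g^T(z-x)>0$. This contradicts quasiconvexity. ■

Cases (a) and (b) are close in spirit to the theorems in [11] and [10], respectively, with (3.4) taking the place of truncation. Case (c) shows that, for a finite index, it is enough to let the line search tolerance tend to zero on blocks of iterations of growing length. These blocks may have density zero.

For $\bar\sigma<\infty$ the argument can be made quantitative. Suppose that
$$0\le\eta_k\le\hat\eta+\hat\theta\,\|y_k\|^2/y_k^Ts_k\quad\text{for all }k,\tag{4.8}$$
with constants $\hat\eta,\hat\theta\ge0$. If $\nabla f$ is $L$-Lipschitz, this holds for $\eta^1$ and $\eta^{OS}$, with or without (2.2), with $\hat\eta=2+L$ and $\hat\theta=\theta$.

**Theorem 4.3.** *Suppose that (i), (ii) and (4.8) hold, with $\ell\le L$ and $\bar\sigma<\infty$. Let $\Delta=f(x_0)-\min f$, and let $\varepsilon>0$ satisfy $(1-\nu)\varepsilon^2\ge2\hat\theta\bar\delta L\ell D^2$. Then $\|g_k\|\le\varepsilon$ for some*
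$$k\le K\Big(1+\frac{(L+\hat\eta)\Delta}{\varepsilon^2}\Big)\Big(1+\frac{\sqrt{L\ell}\,D}{\varepsilon}\Big),$$
*where $K$ depends only on $\rho,\sigma,\bar\sigma,\hat\theta$.*

**Proof.** We write $K$ for any constant of this kind, and $Q=1+(L+\hat\eta)\Delta/\varepsilon^2$. Since $\ell\le L$, (4.1) gives $\|y_k\|\le L\|s_k\|$. Suppose that $\|g_k\|>\varepsilon$ for $k\le N$. The numbers $\pi_k=y_k^Ts_k$ satisfy $\sum\pi_k\le(1+\bar\sigma)\Delta/\rho$. Call an index $k<N$ *slow* if
$$\max\{\pi_k,\pi_{k+1}\}<\frac{\kappa\varepsilon^2}{L+\hat\eta},\qquad\kappa=\min\Big\{(1-\sigma)^2,\frac1{8(1+\hat\theta)}\Big\}.$$
At most $KQ$ indices are not slow.

If $d_j=-g_j$ and $j\le N$, then $L\|s_j\|^2\ge\pi_j\ge(1-\sigma)\varepsilon\|s_j\|$, so $\pi_j\ge(1-\sigma)^2\varepsilon^2/L$. Thus no restart follows a slow index $k$. For such $k$, (3.4) and (4.1) give $L\ell\|s_k\|^2\ge\varepsilon^2/2$ and
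$$e_k\ge(1-\nu)\varepsilon^2-\bar\delta\big(\hat\eta\pi_k+\hat\theta L\pi_k+\hat\theta L\ell D^2\big)\ge\varepsilon^2/8.$$
Also $\|g_{k+1}\|\le2\|y_k\|$ by (3.4), so $\|v_k\|\le KL\|s_k\|$. By (3.3), $\|u_{k+1}-u_k\|\le KL\pi_k/\varepsilon^2$. The sum of these quantities over the slow indices is at most $KQ$.

Split the slow indices into blocks of consecutive integers. Start a new block after each index that is not slow, and whenever the sum of $\|u_{k+1}-u_k\|$ since the start of the block exceeds one. There are at most $KQ$ blocks. By (4.4), each has at most $2\sqrt{2L\ell}\,D/\varepsilon$ members. This bounds $N$ as claimed. ■

Without Powell's test a weaker form of Theorem 4.1 remains.

**Proposition 4.3.** *Suppose that (i) and (4.8) hold and that the test (1.5) is omitted. Then $\gamma\le K\limsup\|y_k\|$, where $K$ depends only on $\sigma$ and $\hat\theta$. If (ii) also holds, then $\gamma\le K\sqrt{L\ell}\limsup\|s_k\|$.*

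**Proof.** Suppose that $\limsup\|y_k\|<\kappa\gamma$, where $0<\kappa\le1$. Since $y_k^Ts_k\to0$, for large $k$ we have $\|g_{k+1}\|\le2\|g_k\|$ and $|e_k|\le K\kappa\|g_{k+1}\|^2$. If $\kappa$ is small in terms of $\sigma$ and $\hat\theta$, then (3.1) and (3.2) give, for large $k$, first $-g_k^Td_k\ge\|g_k\|^2/2$ and then
$$\|d_{k+1}\|\le\frac{|e_k|\,\|d_k\|}{(1-\sigma)|g_k^Td_k|}+\|v_k\|\le\frac12\|d_k\|+\|v_k\|.$$
So $d_k$ is bounded and $g_k^Tu_k\not\to0$, contrary to Proposition 4.1. The second claim follows from (4.1) as in Theorem 4.1. ■

For a uniformly convex function with Lipschitz gradient, all the values in (2.1) and (2.2) are bounded, and $y_k^Ts_k\to0$ forces $y_k\to0$. Thus Proposition 4.3 recovers the conclusion of [3] for that class without Powell's test. It also avoids a step in the proof of [3, Theorem 4.2] that treats $1-L/\mu$ as positive, where $\mu\le L$ is the modulus of convexity.

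## 5. Worst-case examples and comparisons

We now show that (4.6) is sharp. As in Powell's example [5], the iterates will move back and forth near a line. As in [6, 7], we first prescribe the iterates and then interpolate a function. The new difficulty is that (1.5) must never hold, which by Theorem 4.2(b) rules out examples made only of exact Wolfe steps. We reverse the motion by a slight overshoot at a point where the gradient norm drops. Many ordinary steps then restore the length of the direction.

Write points of $\mathbb R^3$ as $x=(a,\omega)\in\mathbb R\times\mathbb R^2$. The following proposition uses the method of smooth convex interpolation [22, 23].

**Proposition 5.1.** *Let $L',\ell',h>0$, and let $G_{-1},\dots,G_N\in\mathbb R^2$ satisfy $\|G_{i+1}-G_i\|<\sqrt{L'\ell'}\,h$. Then there are $r>0$ and $F\in C^\infty(\mathbb R^3)$ such that $-\ell'I\preceq\nabla^2F\preceq L'I$, $F(x)\to\infty$ as $\|x\|\to\infty$, and $F(a,\omega)=G_i^T\omega$ on the ball of radius $r$ about $(ih,0)$, for each $i$.*

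**Proof.** Put $M=L'+\ell'$. Let $E$ be the union of the closed balls of radius $2r<h/2$ about the points $(ih,0)$. On the $i$th ball let $H(x)=G_i^T\omega+\frac{\ell'}2\|x\|^2$. We claim that, for small $r$,
$$H(x)-H(x')-\nabla H(x')^T(x-x')\ge\frac1{2M}\|\nabla H(x)-\nabla H(x')\|^2\quad(x,x'\in E).\tag{5.1}$$
Within one ball this follows from $\ell'\le M$. At two distinct centers it reduces to $\|G_i-G_j\|^2\le L'\ell'(i-j)^2h^2$, which holds strictly. Continuity proves the claim.

Define
$$\Phi(p)=\max_{x\in E}\Big\{p^Tx-H(x)+\frac1{2M}\|p-\nabla H(x)\|^2\Big\}.$$
This function is $1/M$-strongly convex, so its conjugate $\Phi^*$ is convex with $M$-Lipschitz gradient. For $p=\nabla H(x')$ with $x'\in E$, (5.1) shows that the maximum is attained at $x'$. Hence $x'\in\partial\Phi(p)$, and $\Phi^*(x')=p^Tx'-\Phi(p)=H(x')$.

Since $E$ is bounded, $\Phi(p)\le\|p\|^2/(2\ell'+L')+K$ for some $K$. Therefore $F_0=\Phi^*-\frac{\ell'}2\|\cdot\|^2$ satisfies $F_0(x)\ge\frac{L'}4\|x\|^2-K$. It also satisfies (ii) with $L',\ell'$, and equals $G_i^T\omega$ on the $i$th ball. Convolving $F_0$ with a smooth even probability density supported in the ball of radius $r$ gives $F$. ■

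**Theorem 5.1.** *Let $n\ge3$, $0<\nu\le1/5$, $0<\bar\sigma\le\sigma$ and $L,\ell>0$. Consider Algorithm A with a rule of index $\theta>0$, and let $0<C<\sqrt{\zeta/(1-\nu)}$. Then there are a function $f\in C^\infty(\mathbb R^n)$ with bounded level sets and $-\ell I\preceq\nabla^2f\preceq LI$, a point $x_0$ and a first trial stepsize such that:*

*(a) every trial stepsize and every accelerated step is accepted, and no restart occurs;*

*(b) $\|s_k\|$ tends to a limit $\Lambda>0$, and $\|g_k\|\ge1>C\sqrt{L\ell}\,\Lambda$ for all $k\ge1$.*

**Proof.** It suffices to treat $n=3$. For larger $n$, add $L/2$ times the squared norm of the extra variables and start them at zero.

*Part 1. The pattern of gradients.* Choose $\nu'\in(0,\nu)$, $\zeta'\in(0,\zeta)$ and $h$ such that
$$Y:=\sqrt{(1-\nu')/\zeta'}<\sqrt{L\ell}\,h<1/C.\tag{5.2}$$
This is possible for $\nu'$ near $\nu$ and $\zeta'$ near $\zeta$. Since $Y^2>2(1-\nu')$, there are $U,V\in\mathbb R^2$ with
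$$\|U\|=1,\qquad U^TV=\nu',\qquad\|V\|^2=Y^2-1+2\nu'>1.$$
Then $\|U-V\|=Y$.

A *move* is a triple $(G,G',\chi)$ with $G,G'\in\mathbb R^2$ and $|\chi|<\theta\bar\delta$. It models an iteration with gradients $G,G'$ and $\delta_k\theta_k=\chi$. In view of (3.1), we associate with it
$$\delta=\chi/\theta,\qquad P=(G'-G)^TG',\qquad e=P-\chi\|G'-G\|^2,$$
$$J=\|G'\|^2-\delta(e+\lambda P),\qquad R=(1-\delta)e/J.$$
Here $\delta=0$ if $\theta=\infty$, and always $|\delta|<\bar\delta<1/2$. We use three kinds of moves.

- The *neutral* moves are $(0,U,0)$, $(U,V,0)$ and $(V,U,0)$. They have $J=\|G'\|^2$ and $R>0$.

- The *reversing* move is $(V,U,\chi)$, with a fixed $\chi\in(\zeta',\zeta)$. It has $e=(1-\nu')(1-\chi/\zeta')<0$ and $J\ge1-\delta>1/2$, so $R<0$.

- The *expanding* moves are $(U,W,\chi)$ and $(W,U,\chi)$, where the unit vector $W$ and the number $\chi$ are chosen next so that $R>1$.

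If $\zeta\le(1-\nu)/2$, then $Y^2>2$. Take $\chi=0$ and $U^TW\in(-\nu,0)$, so close to zero that $\|U-W\|\le Y$. Then $J=1$ and $R=1-U^TW>1$.

If $\zeta>(1-\nu)/2$, take $\chi=-(1-\nu)/2$ and $U^TW=\nu'$. Then $P=1-\nu'$, $e=(1-\nu')(2-\nu)$ and $J\ge1$. Again $R>1$, because $\nu\le1/5$ gives
$$(1-\delta)e-J=e-1+\delta\lambda P\ge(1-\nu')(\tfrac32-\nu)-1>0.$$

All these moves satisfy
$$0<\|G'-G\|\le Y,\qquad\|G'\|\ge1,\qquad|G^TG'|<\nu\|G'\|^2,\qquad J>\tfrac12\|G'\|^2.\tag{5.3}$$

For an even $N\ge6$, put $G_{-1}=0$ and
$$(G_0,\dots,G_N)=(U,V,U,W,U,\dots,W,U,V,U).$$
Thus $G_i=U$ for even $i$, $G_1=G_{N-1}=V$, and the remaining entries equal $W$. Let $i_0,i_1,\dots$ be the walk
$$-1,0,1,\dots,N,N-1,\dots,1,0,1,\dots,$$
and put $b_k=i_{k+1}-i_k=\pm1$. Move $k$ is $(G_{i_k},G_{i_{k+1}},\chi_k)$. It is reversing if $k\ge1$ and $i_{k+1}\in\{0,N\}$, expanding if it involves $W$, and neutral otherwise. Its ratio $R_k$ satisfies $b_{k+1}=b_k\operatorname{sign}R_k$.

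For $k\ge1$ the moves have period $N$, and all but four in each period are expanding. We can therefore fix $N$ so that
$$|R_1R_2\cdots R_N|\ge4.\tag{5.4}$$
By (5.2) and (5.3), Proposition 5.1 applies with some $L'<L$ and $\ell'<\ell$. Fix $F$ and $r$, and decrease $r$ so that $r\le\frac h4\min\{\bar\sigma,1-\rho\}$. Put
$$o_k=\frac r{2k+4},\qquad a_k=i_kh+o_k,\qquad\tau_k=|a_{k+1}-a_k|.$$

*Part 2. The gradients and directions.* Let $\varepsilon>0$ be small. From now on, all implied constants are independent of $k$ and $\varepsilon$. We construct $p_k\in\mathbb R$ and $m_k\in\mathbb R^2$ such that, with
$$g_k=(p_k,G_{i_k}),\qquad w_k=b_k(1,m_k),\qquad s_k=\tau_kw_k,\qquad q_k=-g_k^Tw_k,$$
we have $q_k>0$ and $d_k$ is a positive multiple of $w_k$. Start with $p_0=-\varepsilon$ and $m_0=0$, so that $d_0=-g_0=\varepsilon w_0$ and $q_0=\varepsilon$.

Suppose that $|p_k|$, $\|m_k\|$ and $q_k$ are at most $\kappa$. Let $o(1)$ denote quantities that tend to zero with $\kappa$, uniformly in $k$. For $\delta\in[-\bar\delta,\bar\delta]$, consider
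$$p_{k+1}=-G_{i_{k+1}}^Tm_k+b_k\frac{\delta}{1-\delta}q_k.\tag{5.5}$$
This gives $g_{k+1}^Tw_k=\delta q_k/(1-\delta)$ and $y_k^Tw_k=q_k/(1-\delta)$. Hence $\delta_k=\delta$ and $|g_{k+1}^Ts_k|\le\bar\sigma|g_k^Ts_k|$.

Uniformly in $\delta$, we have
$$y_k=(0,G_{i_{k+1}}-G_{i_k})+o(1),\qquad h/2\le\|s_k\|\le2h,\qquad y_k^Ts_k=o(1).$$
So $\theta_k$, which is a continuous function of $\delta$, tends uniformly to $\theta$ as $\kappa\to0$. Since $|\chi_k|<\theta\bar\delta$, for small $\kappa$ the intermediate value theorem gives $\delta\in[-\bar\delta,\bar\delta]$ with $\delta\theta_k=\chi_k$. We use this value in (5.5).

The numbers $\delta_k$, $e_k$ and $-g_{k+1}^Td_{k+1}$ now differ by $o(1)$ from the values $\delta$, $e$ and $J$ of move $k$. There are finitely many distinct moves. By (5.3), for small $\kappa$ neither test in Step 7 is met. Moreover,
$$d_{k+1}=\frac{(1-\delta_k)e_k}{q_k}w_k+v_k,\qquad v_k=O(1).$$
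The first coordinate of $d_{k+1}$ therefore has sign $b_{k+1}$ and absolute value $(1-\delta_k)|e_k|/q_k+O(1)$. Dividing $d_{k+1}$ by this absolute value defines $w_{k+1}$ and $m_{k+1}$, and gives $q_{k+1}=(1/|R_k|+o(1))q_k$. For a fixed, sufficiently small $\kappa$ we thus have
$$\|m_{k+1}-m_k\|=O(q_k),\qquad0<q_{k+1}\le2^{1/N}q_k/|R_k|.\tag{5.6}$$

Put $\varepsilon_k=\varepsilon2^{-k/N}$. As long as the construction continues, (5.4)–(5.6) give $q_k=O(\varepsilon_k)$, $m_k=O(\varepsilon)$ and $p_k=O(\varepsilon)$. For small $\varepsilon$ these quantities never exceed $\kappa$, so by induction the construction continues indefinitely. Furthermore, $m_k$ has a limit $m=O(\varepsilon)$, and
$$q_k,\quad m_k-m,\quad p_k+G_{i_k}^Tm\quad\text{are all }O(\varepsilon_k).\tag{5.7}$$

*Part 3. The iterates and trial points.* Define
$$\omega_k=-\sum_{j\ge k}(a_{j+1}-a_j)(m_j-m),\qquad x_k=(a_k,\;a_km+\omega_k),\qquad f_k=\sum_{j\ge k}\tau_jq_j.$$
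Then $x_{k+1}-x_k=s_k$ and $f_{k+1}=f_k+g_k^Ts_k$. Both $\omega_k$ and $f_k$ are $O(\varepsilon_k)$. Next put
$$\Lambda=h\|(1,m)\|,\qquad\hat\tau_k=\Lambda/\|w_k\|=h+O(\varepsilon_k),\qquad z_k=x_k+\hat\tau_kw_k,$$
$$\hat g_k=\big(-G_{i_{k+1}}^Tm_k+b_k(\hat\tau_k/\tau_k-1)q_k,\;G_{i_{k+1}}\big).$$
We seek $f$ such that
$$f(x_k)=f_k,\qquad\nabla f(x_k)=g_k,\qquad f(z_k)=f_{k+1},\qquad\nabla f(z_k)=\hat g_k.\tag{5.8}$$

*Part 4. The function.* Let $T(a,\omega)=(a,\omega-am)$. Then
$$Tx_k=(i_kh+o_k,0)+O(\varepsilon_k),\qquad Tz_k=(i_{k+1}h+o_k,0)+O(\varepsilon_k).\tag{5.9}$$
For small $\varepsilon$, these points lie inside the balls on which $F$ is linear. Hence, at $x_k$ and $z_k$, the function $F\circ T$ has value $O(\varepsilon_k)$ and gradient $(-G_i^Tm,G_i)$, with $i=i_k$ and $i=i_{k+1}$ respectively. By (5.7), $F\circ T$ satisfies (5.8) up to errors $O(\varepsilon_k)$.

Put $r_k=r/(10(k+3)^2)$, so that $o_k-o_j\ge5r_k$ for $j>k$. For small $\varepsilon$, the errors in (5.9) are less than $r_k$ for all $k$. Comparing first coordinates, and using $i_k\ne i_{k+1}$, we see that the balls of radius $r_k$ about $x_k$ and $z_k$, $k\ge0$, are pairwise disjoint.

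Fix a smooth function $\psi$ supported in the open unit ball and equal to one near zero. For each center $\bar x\in\{x_k,z_k\}$, add to $F\circ T$ the term
$$\psi\Big(\frac{x-\bar x}{r_k}\Big)\big(A+B^T(x-\bar x)\big),$$
where $A$ and $B$ are the corrections of the value and gradient required at $\bar x$. Its derivatives of order $j$ are bounded by $K_j\varepsilon_kr_k^{-j}$, with $K_j$ independent of $k$ and $\varepsilon$. For each $j$, these bounds have sum $O(\varepsilon)$ over $k$.

The resulting function $f$ is therefore of class $C^\infty$ and satisfies (5.8). It has bounded level sets, because $f-F\circ T$ is bounded. Since $T=I+O(\varepsilon)$, $L'<L$ and $\ell'<\ell$, we have $-\ell I\preceq\nabla^2f\preceq LI$ for small $\varepsilon$.

*Part 5. The run.* Start at $x_0$ with the trial stepsize $\Lambda/\|d_0\|$. Suppose that the algorithm has reached $x_k$ with direction $d_k$ and a trial step of length $\Lambda$. The trial point is then $z_k$.

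For small $\varepsilon$, both $\tau_k$ and $\hat\tau_k$ are within $r$ of $h$, so $|\hat\tau_k/\tau_k-1|\le\min\{\bar\sigma,1-\rho\}$. Consequently,
$$f(z_k)-f(x_k)=-\tau_kq_k\le-\rho\hat\tau_kq_k,\qquad|\hat g_k^Tw_k|=|\hat\tau_k/\tau_k-1|\,q_k\le\bar\sigma q_k,$$
and the trial step is accepted. Step 4 gives $\xi_k=\tau_k/\hat\tau_k$, so the accelerated point is $x_{k+1}$. It satisfies (1.2) by Part 3 and (1.3) by Part 2. No restart occurs, and Step 8 again gives a trial step of length $\Lambda$. This proves (a) by induction.

Finally, $\|s_k\|\to\Lambda$, and $\|g_k\|\ge\|G_{i_k}\|\ge1$ for $k\ge1$. Since $\Lambda=h+O(\varepsilon)$, (5.2) gives $C\sqrt{L\ell}\,\Lambda<1$ for small $\varepsilon$. This proves (b). ■

The initial gradient in this example is small, but a positive stopping tolerance does not remove the failure. The rules in Table 1 are unchanged when $s$ and $y$ are multiplied by a common factor $t>0$. Replacing $f(x)$ by $t^2f(x/t)$ thus multiplies all steps and gradients by $t$, and preserves $L$ and $\ell$.

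When $\theta=\infty$, the example has $\delta_k=\chi_k/\theta_k\to0$. So the Oren–Luenberger variant can fail even with asymptotically exact line searches, and the condition $\theta<\infty$ is needed in Theorem 4.2(c).

**Corollary 5.1.** *Let $0<\nu\le1/5$ and $\bar\sigma\in[0,\infty]$, and consider Algorithm A with a rule of index $\theta$. Every infinite run on every function satisfying (i) has $\liminf\|g_k\|=0$ if and only if $\theta=0$, or $\bar\sigma=0$, or $n\le2$. The same equivalence holds within the class of $C^\infty$ functions with bounded Hessian.*

**Proof.** Sufficiency is Theorem 4.2. For necessity, apply Theorem 5.1 with $\min\{\sigma,\bar\sigma\}$ in place of $\bar\sigma$. The steps of that run remain acceptable for the given $\bar\sigma$. ■

Table 2 compares the rules for the usual threshold $\nu=0.2$.

**Table 2.** The least $C$ for which $\liminf\|g_k\|\le C\sqrt{L\ell}\limsup\|s_k\|$ always holds, under (i), (ii) and the strong Wolfe conditions, with $n\ge3$ and $\nu=0.2$.

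| Rule used in Algorithm A | $C$ |
|---|---|
| $\eta^{OS}$ without (2.2); Perry; Dai–Liao | $0$ |
| $\eta^1$ without (2.2); untruncated Dai–Kou | $\sqrt{5\sigma/(4+4\sigma)}$ |
| $\eta^1$ or $\eta^{OS}$ with (2.2); untruncated Hager–Zhang | $\min\{\sqrt{5\sigma/(2+2\sigma)},\sqrt{5/8}\}$ |
| $\eta^{OL}$, with or without (2.2) | $\sqrt{5/8}$ |

The experiments in [3] use the standard Wolfe conditions with $\sigma=0.8$. For all three variants of ACGSSV we then have $\theta\sigma/(1+\sigma)>1/2$. Hence $\zeta=1/2$ for both $\bar\sigma=\sigma$ and $\bar\sigma=\infty$, and the exact constant in that setting is $\sqrt{5/8}$. The examples do not apply to the truncated methods of [12, 13].

## 6. Conclusions

For directions of Perry type with Powell restarts and a bounded level set, global convergence is decided by the index of the rule for $\eta_k$, the overshoot allowed in the line search, and the dimension. When convergence can fail, the bound (4.6) limits how far the gradients stay from zero. Its constant is exact under the strong Wolfe conditions, for $n\ge3$ and $\nu\le1/5$.

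For ACGSSV with the accelerated step checked, uniform convexity can be weakened to quasiconvexity, the Lipschitz condition can be dropped, and the standard Wolfe conditions suffice. Convergence for general functions fails for all three variants. It holds for the Oren–Spedicato variant once the lower bound (2.2) is replaced by the descent test in Step 7.

We have not determined the best constant for $\nu>1/5$, or for $\bar\sigma>\sigma$ when $0<\theta\sigma/(1+\sigma)<1/2$. We also make no claim that the iteration bound of Theorem 4.3 is optimal.
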